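# Integer decomposition on bipartite bidirected graphs: primal and dual unimodular triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a totally unimodular matrix with two nonzero entries in each row, and double some of its columns. Let $Q$ be the integer hull, assumed nonempty, of a system with this matrix, integral right-hand side and finite integral bounds. Del Pia and Zambelli described $Q$ by a totally dual integral system. We ask whether every integral vector of $tQ$ is a sum of $t$ integral vectors of $Q$. We prove the stronger statement that $Q$ has a regular unimodular flag triangulation. The resulting decomposition is found by one shortest path computation, and it is the most even possible in all coordinates at once. We also show that the rows of the totally dual integral system support a regular unimodular refinement of the normal fan of $Q$. Hence, for integral costs, the dual always has an optimal solution that is both integral and basic. If the columns are multiplied by an integer $k\ge3$ instead, integer decomposition can fail, and decomposability is NP-hard to decide.

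**Keywords:** Integer decomposition, unimodular triangulations, total dual integrality, bidirected graphs.

## 1 Introduction

A polytope $Q$ has the *integer decomposition property* if, for every positive integer $t$, each integral vector of $tQ$ is a sum of $t$ integral vectors of $Q$. Polytopes defined by a totally unimodular matrix and an integral right-hand side have this property (Baum and Trotter [1]).

Throughout, $M$ is an $m\times n$ totally unimodular matrix in which each row has exactly two nonzero entries, that is, the edge-node incidence matrix of a *bipartite bidirected graph*. Doubling the columns in a set $I$ gives the matrix $M_I$. For finite integral vectors $b,l,u$, we let $Q$ be the convex hull of the integral solutions of
$$M_Ix\ge b,\qquad l\le x\le u, \tag{1}$$
and we assume $Q\ne\emptyset$. Such systems model mixed-integer vertex covers with half-integral requirements [4].

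An *$I$-path* is a path with at least one edge that starts in $I$ and has no internal node in $I$. Add up the rows of $M_Ix\ge b$ along an $I$-path and, if its last node is outside $I$, add one of the two bounds on that node. Halving the result and rounding up the right-hand side gives an *$I$-path inequality*. We write $Rx\ge a$ for the system formed by (1) and all $I$-path inequalities. Del Pia and Zambelli [6] proved that this system is totally dual integral and defines $Q$, so that $M_I$ has cut-rank at most 1.

We ask whether integer decomposition also survives the doubling of columns. Cut-rank 1 does not settle this. The incidence matrix of the Petersen graph has cut-rank 1, and the all-ones vector lies in three times its perfect matching polytope, yet the graph is not 3-edge-colorable.

An integral simplex is *unimodular* if every integral point of its affine hull is an affine combination of its vertices with integer coefficients. A triangulation is *unimodular* if all its simplices are. It is *regular* if its simplices are the projections of the lower faces obtained by lifting its vertices to suitable heights. It is *flag* if every set of pairwise adjacent vertices spans a simplex. A triangulation with all three properties is called *quadratic* (see [8] for a survey).

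**Theorem 1.** *The integer hull $Q$ of (1) has a quadratic triangulation.*

We describe the triangulation explicitly in Section 2. It yields decompositions with a strong optimality property.

**Theorem 2.** *Let $t$ be a positive integer and $\zeta\in tQ\cap\mathbb Z^n$. There are $x^1,\dots,x^t\in Q\cap\mathbb Z^n$ with sum $\zeta$ such that:*

(i) *the distinct vectors among $x^1,\dots,x^t$ are affinely independent;*

(ii) *if $y^1,\dots,y^t\in Q\cap\mathbb Z^n$ also have sum $\zeta$, then $\sum_r\varphi(x^r_v)\le\sum_r\varphi(y^r_v)$ for every coordinate $v$ and every convex function $\varphi:\mathbb R\to\mathbb R$.*

Thus a single decomposition minimizes the range and the variance of every coordinate. By the correspondence between regular unimodular triangulations and squarefree initial ideals ([17], [8, Section 2.4]), Theorem 1 also has an algebraic consequence.

**Corollary 1.** *The toric ideal of $Q$ has a quadratic Gröbner basis with squarefree leading terms. In particular, the toric ring of $Q$ is Koszul.*

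The earlier results known to us concern $|I|\le1$. For $I=\emptyset$, Theorem 1 is the classical triangulation of alcoved polytopes [11, 17]. For $|I|=1$, the matrix of (1) is nearly totally unimodular, and the existence of a decomposition satisfying (i) follows from Gijswijt and Regts [7]. Recently Ohsugi [13], answering a question of Sakamoto [14], used a parity-adjusted sorting operation to find a quadratic triangulation of the convex hull of the $0/1$ vectors of even sum. In terms of partial sums, this polytope is an instance of (1) on a path with one doubled column. The same change of variables gives the following extension of his triangulation result.

**Corollary 2.** *Consider the vectors $\xi\in\mathbb Z^n$ of even sum that satisfy given finite integral bounds on all coordinates and on any collection of sums $\xi_i+\xi_{i+1}+\dots+\xi_j$. Their convex hull, if nonempty, has a quadratic triangulation with respect to the lattice of integral vectors of even sum.*

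Our second main result is a dual counterpart of Theorem 1, and strengthens the main theorem of [6].

**Theorem 3.** *There is a vector $a'$ such that, for every $c\in\mathbb Z^n$, the problem $\max\{a'^\top y: R^\top y=c,\ y\ge0\}$ has a unique optimal solution. This solution is integral, and it is optimal for the dual of $\min\{c^\top x:Rx\ge a\}$. In particular, the latter dual has an integral optimal solution supported on linearly independent rows.*

In geometric terms, $a'$ induces a regular unimodular triangulation of the rows of $R$ that refines the normal fan of $Q$. For a general totally dual integral system with a full-dimensional solution set, Cook, Fonlupt and Schrijver [5] guarantee an integral dual optimum with at most $2n-1$ nonzero entries, and Sebő [16] improved this to $2n-2$. The bound $n$, which Theorem 3 gives here, is false in general [2].

Our proofs use the extended formulation of [3, 4, 6]. Such a formulation exists for every multiplier [3], but projection need not preserve integer decomposition, and the multiplier 2 is in fact essential.

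**Theorem 4.** *Fix an integer $k\ge3$, and multiply the columns in $I$ by $k$ instead of $2$. There is an instance with eight variables and $|I|=2$ whose integer hull $Q$ lacks the integer decomposition property. Given an instance with $|I|=2$ and an integral vector of $3Q$, it is NP-hard to decide whether this vector is a sum of three integral vectors of $Q$.*

The passage from bidirected to directed graphs rests on the following fact.

**Theorem 5** (Heller and Tompkins [9])**.** *If a totally unimodular matrix has exactly two nonzero entries per row, then some of its columns can be negated so that every row contains one $+1$ and one $-1$.*

Section 2 treats directed graphs, and Section 3 deduces Theorems 1–3. Section 4 contains the algorithms and the proof of Theorem 4.

## 2 Directed case

Let $G=(V,A)$ be a digraph without loops, possibly with parallel arcs, and let $b\in\mathbb Z^A$. Let $J\subseteq V$ contain a distinguished node $o$, and put $L=V\setminus J$. We work in the space $\{x\in\mathbb R^V:x_o=0\}$, with the lattice
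$$\Lambda=\{x\in\mathbb Z^V:\ x_o=0,\ x_i\text{ even for all }i\in J\}.$$
For an arc $e=(u,v)$, put $\Delta_e(x)=x_v-x_u$ and $s_e(x)=\Delta_e(x)-b_e$. The arc is *tight* at $x$ if $s_e(x)=0$. We assume that
$$X=\{x\in\Lambda:\ s_e(x)\ge0\text{ for all }e\in A\}$$
is finite and nonempty. A *representation* of a point is an expression of it as a convex combination of points of $X$.

Walks, paths and cycles of $G$ may traverse arcs in either direction. For a walk $W$, we write $b(W)$ and $s_W(x)$ for the sums of $b_e$ and $s_e(x)$ over its arcs, with multiplicity and without signs.

Two points $x,y\in X$ are *compatible* if, possibly after exchanging them,

- $0\le y_v-x_v\le2$ for all $v\in V$, and
- every node $v$ with $y_v-x_v=2$ is joined to $J$ by a path, possibly of length zero, whose arcs are tight at both $x$ and $y$.

**Theorem 6.** *The sets of pairwise compatible points of $X$ are the vertex sets of the simplices of a quadratic triangulation of $\operatorname{conv}(X)$ with respect to $\Lambda$.*

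*Let $z=\sum\lambda_xx$ be a representation supported on such a set. For every node $v$ and every convex $\varphi$, it minimizes $\sum\lambda_x\varphi(x_v)$ among all representations of $z$. If $tz\in\Lambda$ for a positive integer $t$, then $t\lambda$ is integral.*

For the dual statement, define a *link* to be a path whose ends are distinct nodes of $J$ and whose internal nodes are in $L$. Consider the system
$$\begin{array}{rcll}\Delta_e(x)&\ge&b_e& e\in A,\\ \frac12\sum_{e\in P}\Delta_e(x)&\ge&\lceil b(P)/2\rceil& P\text{ a link}.\end{array}\tag{2}$$
Let $y_e,y_P$ be the dual variables for minimizing a linear form $c$ over (2). Fix distinct numbers $h_i$, $i\in J$. For a link $P$ with ends $i,j$, put $h(P)=h_i+h_j$ if $b(P)$ is odd, and $h(P)=|h_i-h_j|$ otherwise. We break ties among optimal dual solutions by the following successive steps, none of which depends on $c$:

(a) minimize the sum of $y_P$ over the links with $b(P)$ odd;

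(b) minimize the loads $2y_e+\sum_{P\ni e}y_P$, one arc at a time, in a fixed order;

(c) maximize $\sum_Ph(P)y_P$;

(d) maximize the dual variables, one at a time, in a fixed order.

**Theorem 7.** *If $c$ takes integer values on $\Lambda$, then (a)–(d) select exactly one optimal dual solution, and it is integral. It satisfies $y_e=0$ for every arc $e$ with both ends in $J$.*

### 2.1 Lifting to the extended graph

The extended graph of [6] has two copies of each node of $L$ and one copy of each node of $J$. In our coordinates, its variables are $\alpha,\beta\in\mathbb R^V$, where $\alpha_i=\beta_i$ for $i\in J$ and $\alpha_o=\beta_o=0$. Each arc $e=(u,v)$ gives two constraints:
$$\begin{array}{lll}\alpha_v-\alpha_u\ge b_e/2,&\beta_v-\beta_u\ge b_e/2&\text{if }b_e\text{ is even},\\ \alpha_v-\beta_u\ge (b_e-1)/2,&\beta_v-\alpha_u\ge(b_e+1)/2&\text{if }b_e\text{ is odd}.\end{array}\tag{3}$$
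Every $x\in X$ gives the solution $(\lfloor x/2\rfloor,\lceil x/2\rceil)$. In the other direction we use the standard rounding by a common shift,
$$x(\theta)=\lfloor\alpha+\theta\mathbf 1\rfloor+\lfloor\beta+\theta\mathbf 1\rfloor,\qquad 0\le\theta<1.\tag{4}$$

**Lemma 1.** *If $(\alpha,\beta)$ satisfies (3), then $x(\theta)\in X$ for all $\theta\in[0,1)$, and $\int_0^1x(\theta)\,d\theta=\alpha+\beta$.*

*Proof.* Shifting all variables by $\theta$ and rounding down preserves difference constraints with integral right-hand sides. Adding the two rounded constraints of $e$ gives $s_e(x(\theta))\ge0$. The conditions on $J$ and $o$ give $x(\theta)\in\Lambda$. Finally, $\int_0^1\lfloor\xi+\theta\rfloor\,d\theta=\xi$ for every real $\xi$. □

A point $z$ usually has many lifts with $\alpha+\beta=z$, and the main step is to choose the right one. Let $\rho(\xi)$ be the distance from $\xi\in\mathbb R$ to the nearest even integer. Suppose $s_e(z)\ge0$ for all arcs. For $v\in V$ and $j\in\{0,1\}$, define
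$$d^j_v=\min\bigl(\{1\}\cup\{s_W(z):\ W\text{ a walk from }v\text{ to }J,\ b(W)\equiv j \!\!\pmod 2\}\bigr).$$

**Observation 1.** *Every representation $z=\sum\lambda_xx$ satisfies $1-d^1_v\le\sum\lambda_x\rho(x_v)\le d^0_v$ for all $v$.*

*Proof.* If $x\in X$ and $W$ is a walk from $v$ to $J$, then $s_W(x)$ is a nonnegative integer, and
$$s_W(x)\equiv x_v+b(W)\pmod 2.\tag{5}$$
Hence $s_W(x)\ge\rho(x_v)$ if $b(W)$ is even, and $s_W(x)\ge1-\rho(x_v)$ otherwise. Now take averages, and use $0\le\rho\le1$. □

In particular, every $z\in\operatorname{conv}(X)$ satisfies
$$s_e(z)\ge0\quad(e\in A),\qquad d^0_v+d^1_v\ge1\quad(v\in V).\tag{6}$$
For any $z$ satisfying (6), we define its *median lift* by
$$p_v=\operatorname{median}\bigl(1-d^1_v,\ \rho(z_v),\ d^0_v\bigr),\qquad \alpha=\frac{z-p}2,\qquad\beta=\frac{z+p}2.\tag{7}$$
Thus $p_v$ is the point of the interval $[1-d^1_v,d^0_v]$ closest to $\rho(z_v)$.

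**Lemma 2.** *The median lift satisfies (3). If $tz\in\Lambda$ for a positive integer $t$, then $t\alpha$ and $t\beta$ are integral.*

*Proof.* For $i\in J$ we have $d^0_i=0$, so $d^1_i=1$ and $p_i=0$. Hence $\alpha_i=\beta_i$, and both vanish at $o$. For an arc $e=(u,v)$, the two constraints in (3) amount to
$$|p_u-p_v|\le s_e(z)\ \text{ if }b_e\text{ is even},\qquad |p_u-(1-p_v)|\le s_e(z)\ \text{ if }b_e\text{ is odd}.$$
A walk from either end of $e$ can be prefixed with $e$, and $z_v=z_u+b_e+s_e(z)$. Therefore each entry of $(1-d^1_u,\rho(z_u),d^0_u)$ is within $s_e(z)$ of the corresponding entry of
$$(1-d^1_v,\ \rho(z_v),\ d^0_v)\ \text{ if }b_e\text{ is even},\qquad(1-d^0_v,\ 1-\rho(z_v),\ d^1_v)\ \text{ if }b_e\text{ is odd}.$$
These triples have medians $p_v$ and $1-p_v$. Changing every entry of a triple by at most $s_e(z)$ changes its median by at most $s_e(z)$, so (3) holds.

For the second statement, we show that $tp_v$ is an integer congruent to $tz_v$ modulo 2. This holds if $p_v=\rho(z_v)$, because then $tp_v=|tz_v-2tj|$ for some integer $j$. For the other cases, note that $ts_W(z)$ is an integer congruent to $tz_v+tb(W)$ for every walk $W$ from $v$ to $J$. If $p_v<\rho(z_v)$, then $p_v=d^0_v<1$, so $p_v=s_W(z)$ for a walk with $b(W)$ even. If $p_v>\rho(z_v)$, then $p_v=1-d^1_v>0$, so $p_v=1-s_W(z)$ for a walk with $b(W)$ odd. Both cases give the required congruence. □

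**Example 1.** Let $J=\{o,i\}$ and $L=\{v\}$, with constraints $0\le x_v\le x_i\le2$. In the coordinates $(x_v,x_i)$ we have $X=\{(0,0),(0,2),(1,2),(2,2)\}$, and the only incompatible pair is $(0,2),(2,2)$. For $z=(1,\frac32)$ we get $p_v=d^0_v=\frac12$. Then (4) gives $z=\frac14(0,0)+\frac12(1,2)+\frac14(2,2)$.

### 2.2 Proof of Theorem 6

We first show that every point has at most one representation with pairwise compatible support. Note that such a support is a chain in the componentwise order.

**Lemma 3.** *Let $x^1\le\dots\le x^q$ be distinct, pairwise compatible points, and let $z=\sum_r\lambda_rx^r$ be a representation with all $\lambda_r>0$. Then the median lift of $z$ satisfies*
$$x(\theta)=x^r\qquad\text{for }\ \lambda_1+\dots+\lambda_{r-1}\le\theta<\lambda_1+\dots+\lambda_r .$$

*Proof.* Put $\eta^r=x^r-x^1$. For each node $v$, the sequence $\eta_v=(\eta^1_v,\dots,\eta^q_v)$ is nondecreasing, starts at 0, and has entries in $\{0,1,2\}$.

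**Claim.** *If $\eta^q_v=2$, there is a walk $W$ from $v$ to $J$ such that $s_W(x^r)=1$ when $\eta^r_v=1$, and $s_W(x^r)=0$ for all other $r$.*

*Proof of Claim.* We use induction on the number of ones in $\eta_v$. Let $r_0$ be the position of its last 0, and $r_2$ that of its first 2. By compatibility, some path $P$ from $v$ to $J$ has all its arcs tight at both $x^{r_0}$ and $x^{r_2}$. The difference of these two points is constant along $P$, and so equals 2 there.

Consequently, for every node $w$ of $P$, we have $\eta^r_w=0$ for $r\le r_0$ and $\eta^r_w=2$ for $r\ge r_2$. In particular, the arcs of $P$ are tight at $x^1$. Since slacks are nonnegative, an arc $e$ of $P$ with ends $w,w'$ has
$$s_e(x^r)=|\eta^r_w-\eta^r_{w'}|\qquad\text{for all }r.$$

If $\eta_w=\eta_v$ for all nodes $w$ of $P$, then $s_P(x^r)=0$ for all $r$. Moreover $\eta_v$ contains no 1, because $P$ ends in $J$. So we take $W=P$.

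Otherwise, let $w$ be the first node of $P$ with $\eta_w\ne\eta_v$, and let $P'$ be the subpath from $v$ to $w$. The positions of the ones in $\eta_w$ form a proper subset of those in $\eta_v$. Also $s_{P'}(x^r)=|\eta^r_w-\eta^r_v|$, which is 1 if $\eta^r_v=1\ne\eta^r_w$, and 0 otherwise. Appending to $P'$ the walk that induction provides for $w$ proves the claim.

Let $\bar p_v=\sum_r\lambda_r\rho(x^r_v)$. By Observation 1, $\bar p_v\in[1-d^1_v,d^0_v]$. We show that $\bar p_v=p_v$.

If $\eta^q_v\le1$, then $\rho$ is affine on $[x^1_v,x^q_v]$. Hence $\bar p_v=\rho(z_v)$, and so $\bar p_v=p_v$.

If $\eta^q_v=2$, take $W$ from the claim. Since $s_W(x^1)=0$, (5) gives $b(W)\equiv x^1_v\pmod 2$. There are two cases.

- If $x^1_v$ is even, then $s_W(z)=\bar p_v$, which forces $\bar p_v=d^0_v$. As $\rho$ is concave on $[x^1_v,x^1_v+2]$, we have $\rho(z_v)\ge\bar p_v$. Thus $p_v=\bar p_v$.
- If $x^1_v$ is odd, then $s_W(z)=1-\bar p_v$, which forces $\bar p_v=1-d^1_v$. Now $\rho$ is convex on $[x^1_v,x^1_v+2]$, so $\rho(z_v)\le\bar p_v$. Again $p_v=\bar p_v$.

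It follows that $\sum_r\lambda_r\lfloor x^r_v/2\rfloor=\alpha_v$ and $\sum_r\lambda_r\lceil x^r_v/2\rceil=\beta_v$. Consider the function on $[0,1)$ equal to $\lfloor x^r_v/2\rfloor$ on the $r$-th interval of the statement. It is nondecreasing and right-continuous, its values are integers differing by at most 1, and its integral is $\alpha_v$. The only such function is $\lfloor\alpha_v+\theta\rfloor$. Likewise $\lceil x^r_v/2\rceil=\lfloor\beta_v+\theta\rfloor$ on the $r$-th interval. Adding the two identities proves the lemma. □

Choose $\varepsilon>0$ with $\varepsilon(\sum_vx_v)^2<\frac12$ for all $x\in X$, and define the heights
$$\omega(x)=\sum_vx_v^2-\varepsilon\Bigl(\sum_vx_v\Bigr)^2.$$
We write $\wedge$ and $\vee$ for the componentwise minimum and maximum. The first two exchanges in the next proof are the usual ones of $L^\natural$-convexity [12].

**Lemma 4.** *If $x,y\in X$ are not compatible, there are $x',y'\in X$ with $x'+y'=x+y$ and $\omega(x')+\omega(y')<\omega(x)+\omega(y)$, such that $x'_v$ and $y'_v$ lie between $x_v$ and $y_v$ for every $v$.*

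*Proof.* The solutions of the inequalities $s_e\ge0$ are closed under $\wedge$, $\vee$ and the addition of multiples of $\mathbf 1$.

*Case 1: $x$ and $y$ are incomparable.* Take $x'=x\wedge y$ and $y'=x\vee y$. The total sum of squares is unchanged. The coordinate sums of $x'$ and $y'$ are strictly further apart than those of $x$ and $y$, so the total height decreases.

In the remaining cases we assume $x\le y$. By the choice of $\varepsilon$, the total height decreases whenever the total sum of squares does.

*Case 2: $y_v-x_v\ge3$ for some $v$.* Take $x'=(x+2\cdot\mathbf 1)\wedge y$ and $y'=x\vee(y-2\cdot\mathbf 1)$. Both lie in $X$. The two entries of a coordinate are swapped if they differ by at most 2, and become strictly closer otherwise.

*Case 3: $y-x\le2\cdot\mathbf 1$.* Consider the subgraph of arcs tight at both points. Since $x,y$ are not compatible, it has a component with node set $S\subseteq L$ on which $y-x$ equals 2. Take $x'=x+\chi_S$ and $y'=y-\chi_S$.

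An arc $e$ leaving $S$ has $s_e(x)\ge s_e(y)$ and is not tight at both points, so $s_e(x)\ge1$. Similarly, an arc entering $S$ has $s_e(y)\ge1$. Hence $x',y'\in X$, and the sum of squares decreases. □

*Proof of Theorem 6.* Call a representation of a point *lowest* if it minimizes $\sum\lambda_x\omega(x)$. When $X$ is lifted by $\omega$, a set lies in a common lower face if and only if it is the support of a lowest representation of some point.

By Lemma 4, the support of a lowest representation is pairwise compatible. By Lemma 3, a point has only one representation with pairwise compatible support, so this representation is the lowest one. Uniqueness also shows that pairwise compatible sets are affinely independent. Hence these sets are exactly the simplices of the regular triangulation induced by $\omega$, which is therefore flag.

If $tz\in\Lambda$, then by Lemma 2 the function $x(\theta)$ changes only at multiples of $1/t$. By Lemma 3, $t\lambda$ is integral.

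To prove unimodularity, let $S$ be pairwise compatible, and suppose $\sum_{x\in S}\mu_xx\in\Lambda$ with $\sum\mu_x=1$. Choose an integer $K$ with all $\mu_x+K>0$. Apply the previous paragraph with $t=1+K|S|$ and $\lambda_x=(\mu_x+K)/t$. It shows that $\mu$ is integral.

Finally, fix $v$ and $\varphi$. Among the representations of $z$ minimizing $\sum\lambda_x\varphi(x_v)$, choose one minimizing $\sum\lambda_x\omega(x)$. The exchange in Lemma 4 does not increase the first quantity, and it decreases the second. So the chosen representation has pairwise compatible support, and it is the one in the statement. □

### 2.3 Proof of Theorem 7

Translate by a point of $X$ that minimizes $c$ over $X$. This changes the dual objective by a constant and preserves the parity of $b(P)$ for every link, so it does not affect (a)–(d). We may thus assume that $0\in X$, that $b\le0$, and that $c\ge0$ on $X$.

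By Lemma 1, the point $\alpha=\beta=0$ minimizes $c(\alpha+\beta)$ over (3). Hence $c(\alpha+\beta)$ is a nonnegative combination of the left-hand sides of the constraints tight at this point. Let $Y$ be the polyhedron of coefficient vectors of such combinations. The constraints (3) are difference constraints, and $c(\alpha+\beta)$ has integer coefficients once $\alpha_i$ and $\beta_i$ are identified for $i\in J$. So $Y$ is a nonempty flow polyhedron with integral vertices.

Put $x=\alpha+\beta$ and $p=\beta-\alpha$, so that $p$ vanishes on $J$. A tight constraint of an arc $e=(u,v)$ has left-hand side
$$\tfrac12\bigl(\Delta_e(x)+\sigma_up_u+\sigma_vp_v\bigr).$$
An arc with $b_e=0$ gives two tight constraints, with signs $(\sigma_u,\sigma_v)=(+,-)$ and $(-,+)$. An arc with $b_e=-1$ gives one, with signs $(+,+)$. Other arcs give none.

We regard the tight constraints as the edges of a bidirected graph $H$ on $V$. An edge with opposite signs is *directed* from its negative end to its positive end, and the other edges are *odd*. For a vector $f$ indexed by the edges of $H$, let

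- $\partial_vf$ be the signed sum of $f$ at $v$;
- $g(f)$ be the sum of $f$ over the odd edges;
- $\ell_e(f)$ be the sum of $f$ over the edges arising from the arc $e$;
- $h(f)=\sum_{i\in J}h_i\,\partial_if$.

Call $f$ *balanced* if $\partial_vf=0$ for all $v\in L$. Then $Y$ consists of the balanced vectors $f\ge0$ with $\frac12\sum_e\ell_e(f)\Delta_e=c$.

A *block* is one of the following edge sets:

- the *pair* of edges arising from an arc with $b_e=0$;
- a path of $H$ that runs along a link and has opposite signs at each internal node.

Incidence vectors of blocks are balanced. By summing signs, we see that a path block either is directed, or has exactly one odd edge and a positive sign at both ends. So a link with $b(P)=-1$ carries one block, a link with $b(P)=0$ carries two, with opposite nonzero values of $h$, and other links carry none. Call a block *good* unless it is a directed path with negative $h$.

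Good blocks correspond bijectively to the inequalities of (2) with right-hand side 0. All other right-hand sides are negative. Thus dual solutions of value 0 are the same as expressions of points $f\in Y$ as nonnegative combinations of good blocks, and if they exist they are the optimal ones. Under this correspondence, the quantities in (a), (b), (c) are $g(f)$, $\ell_e(f)$, $h(f)$.

Let $Y^*$ be the face of $Y$ obtained by minimizing $g$, then minimizing the $\ell_e$ in the order used in (b), and then maximizing $h$. It is nonempty, since $g$ and the $\ell_e$ are nonnegative, and fixing $\ell$ leaves a polytope.

For a cycle $C$ of $G$, let $C^+$ and $C^-$ be its forward and backward arcs. As in [6, Section 3], cycles will be eliminated using
$$\tfrac12\sum_{e\in C}\Delta_e=\sum_{e\in C^+}\Delta_e=\sum_{e\in C^-}\Delta_e.\tag{8}$$
Below, $\delta>0$ is sufficiently small.

**Claim 1.** *$Y^*$ is a single point $f^*$.*

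*Proof of Claim.* Suppose $Y^*$ contains two points, and let $f$ be their midpoint. Let $F$ be the set of arcs on whose edges they differ. The two points have the same $\ell$, so each arc of $F$ gives a pair, and $f$ is positive on both edges of that pair. By balance, no node of $L$ meets exactly one arc of $F$. Hence $F$ contains a cycle or a link.

Given a cycle $C$, add $\delta$ to $f$ on the pairs of $C^+$ and subtract $\delta$ on those of $C^-$, or do the reverse. By (8), both changes stay in $Y$. Both preserve $g$, and one of them decreases $\ell$ lexicographically. Given a link, move weight $\delta$ from its bad block to its good block. This preserves $g$ and $\ell$ and increases $h$. Either case contradicts $f\in Y^*$, which proves the claim.

So $f^*$ is a vertex of $Y$, and is integral. Every block in its support is good, since otherwise reversing a directed path with weight $\delta$ would increase $h$.

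**Claim 2.** *The support of every nonzero balanced vector $f$ with $0\le f\le f^*$ contains a block.*

*Proof of Claim.* We may assume that the support contains no pair, so its edges arise from distinct arcs.

The support contains no directed cycle $C$. Otherwise, subtract $\delta$ from $f^*$ along $C$, and add $\delta$ on the pairs of either $C^+$ or $C^-$. By (8), both results are in $Y$. They have the same $g$ as $f^*$, while $\ell$ changes by $\pm\delta(\chi_{C^+}-\chi_{C^-})$. This contradicts the choice of $f^*$.

By balance, a node of $L$ at which some edge of the support has a positive sign is the tail of a directed edge of the support. From such a node we can therefore follow a directed path until it first meets $J$. If the support has no odd edge, we can also proceed backwards, and so any of its edges extends to a block.

Suppose the support has an odd edge $uv$. Follow directed paths $P_u$ and $P_v$ from $u$ and $v$ until they first meet $J$, allowing paths of length zero. If they are disjoint, they form a block together with $uv$.

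Otherwise, let $w$ be the first node of $P_u$ that lies on $P_v$. Let $C$ be the cycle formed by $uv$ and the two subpaths ending at $w$, and let $T$ be the rest of $P_v$. The vector $\chi_C+2\chi_T$ is balanced. Subtract $\delta$ times this vector from $f^*$. Then add $\delta$ on the pairs of $T$, and on the pairs of whichever of $C^+,C^-$ avoids the odd edge. By (8), the result is in $Y$, and it has smaller $g$. This contradiction proves the claim.

By repeatedly subtracting the largest possible multiple of a block, we see that every balanced $f$ with $0\le f\le f^*$ is a nonnegative combination of good blocks. In particular, dual solutions of value 0 exist. By Claim 1, those that survive (a)–(c) are exactly the decompositions of $f^*$ into good blocks.

Now start from $f^*$ and treat the good blocks in the order used in (d), each time subtracting the largest multiple that keeps the remainder nonnegative. All these multiples are integers. The final remainder is balanced and has no block in its support, so it is zero by Claim 2. We have obtained a decomposition of $f^*$, and by construction it is the lexicographically largest one. Hence it is the solution selected by (d).

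Finally, if an arc with $b_e=0$ has both ends in $J$, then one edge of its pair is a bad block by itself. That edge is outside the support of $f^*$, so $y_e=0$. Arcs with $b_e<0$ have $y_e=0$ as well. □

## 3 General case

*Proof of Theorems 1 and 2.* Let $\tau_v\in\{\pm1\}$ be the column signs given by Theorem 5. Add a node $o$, put $J=I\cup\{o\}$, and set
$$\hat x_o=0,\qquad \hat x_v=2\tau_vx_v\quad(v\in I),\qquad\hat x_v=\tau_vx_v\quad(v\notin J).$$
This maps $\mathbb Z^n$ isomorphically onto $\Lambda$. Each row of $M_Ix\ge b$ becomes the inequality of an arc. Each bound, doubled if its variable is in $I$, becomes the inequality of an arc incident with $o$. Thus $Q$ is mapped onto $\operatorname{conv}(X)$, and Theorem 1 follows from Theorem 6.

For Theorem 2, apply Theorem 6 to the image of $\zeta/t$, and take $t\lambda_x$ copies of each point $x$. Property (ii) is preserved by the change of variables, since this only rescales coordinates. □

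Corollary 2 is the case of Theorem 6 with $V=\{0,\dots,n\}$, $o=0$, $J=\{0,n\}$ and $x_j=\xi_1+\dots+\xi_j$.

*Proof of Theorem 3.* We use the same change of variables. Links avoiding $o$ give the inequalities of the $I$-paths with both ends in $I$. Links ending at $o$ with at least two arcs give the other $I$-path inequalities. Links consisting of one arc at $o$ give the bounds on the variables in $I$.

Hence (2) is the system $Rx\ge a$ together with the doubled bounds on $I$. By Theorem 7, the selected dual solution $y^*$ does not use these additional rows. So, for every $c\in\mathbb Z^n$, $y^*$ is integral, and it is the unique lexicographic maximizer over $\{y\ge0:R^\top y=c\}$ of a sequence of objectives $a,\psi_1,\dots,\psi_N$ that is independent of $c$.

Up to positive scaling, $\ker R^\top$ has finitely many nonzero vectors of minimal support. Put $a'=a+\sum_j\delta^j\psi_j$, with $\delta>0$ so small that $a'^\top\gamma<0$ for each such vector $\gamma$ whose sequence of objective values is lexicographically negative.

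If $y\ne y^*$ is feasible for the same $c$, then $y-y^*$ is a sum of kernel vectors $\gamma$ of minimal support that conform to it in sign. Each $y^*+\gamma$ is feasible, so the objective values of each $\gamma$ are lexicographically negative. Therefore $a'^\top y<a'^\top y^*$. Being a unique optimum, $y^*$ is a vertex, and so the rows in its support are linearly independent. □

## 4 Complexity of the decompositions

### 4.1 Multiplier 2

**Theorem 8.** *Given (1), $t$ and $\zeta\in\mathbb Z^n$, one can decide whether $\zeta\in tQ$ and, if so, list the distinct vectors of Theorem 2 with their multiplicities, using $O(m+n^2)$ arithmetic and rounding operations on numbers of polynomial size.*

*Proof.* Pass to the directed case, and let $z$ be the image of $\zeta/t$. By Observation 1 and Lemmas 1 and 2, $z\in\operatorname{conv}(X)$ if and only if (6) holds. First check that all $s_e(z)$ are nonnegative.

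Form an undirected graph on $V\times\mathbb Z_2$ in which each arc $e=(u,v)$ joins $(u,j)$ to $(v,j+b_e)$, with length $s_e(z)$. Then $d^j_v$ is the distance from $(v,j)$ to $J\times\{0\}$, truncated at 1. One run of Dijkstra's algorithm therefore tests (6) and gives the lift (7). The function (4) has at most $2n$ breakpoints. By Lemma 3, its values and the lengths of its intervals, multiplied by $t$, are the required output. □

**Theorem 9.** *Given (1) and $c\in\mathbb Z^n$, one can find in strongly polynomial time an integral optimal solution of the dual of $\min\{c^\top x:Rx\ge a\}$ that is supported on linearly independent rows.*

*Proof.* Minimum cost flow problems and their duals can be solved in strongly polynomial time [15]. Minimizing $c(\alpha+\beta)$ over (3) is such a dual, and an integral optimum gives a minimizer of $c$ over $X$. Taking the $h_i$ in $\{0,\dots,n\}$, we then obtain $f^*$ from $|A|+2$ minimum cost flow problems, deleting the edges of positive reduced cost after each one.

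Decompose $f^*$ by finding blocks as in Claim 2 and subtracting their largest possible multiples. This gives an integral optimal dual solution, which avoids the doubled bounds by the last paragraph of Section 2.3. Each block used has an edge that lies in no later one, so their incidence vectors are linearly independent. Since $f^*$ is a vertex of $Y$, the left-hand sides of the constraints in its support are linearly independent too. Hence the rows corresponding to the blocks are linearly independent. □

### 4.2 Larger multipliers

*Proof of Theorem 4.* Take a bipartite graph with sides $U,U'$, in which each node $w$ has a list $S_w\subseteq\{1,2,3\}$ of at least two colors. For $r=1,2,3$, define
$$[l^r_w,u^r_w]=\begin{cases}[r-1,r]&\text{if }r\in S_w,\\ \{r-1\}&\text{if }r\notin S_w,\ w\in U,\\ \{r\}&\text{if }r\notin S_w,\ w\in U'.\end{cases}$$
Both endpoints lie in $[0,3]$ and are nondecreasing in $r$. Introduce a variable $x_w$ for each node, and two variables $z_1,z_2$ whose columns form $I$. The constraints are
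$$\begin{array}{ll}0\le z_1,z_2\le1,\quad kz_1-kz_2\ge0,&\\ l^1_w\le x_w\le u^3_w&\text{for every node }w,\\ l^{j+1}_w-k\le x_w-kz_j\le u^j_w&\text{for every node }w\text{ and }j=1,2,\\ x_{w'}-x_w\ge0&\text{for every edge }ww'\text{ with }w\in U.\end{array}$$
Before scaling, every row other than a bound has one $+1$ and one $-1$, so the system has the required form.

The integral values $(0,0),(1,0),(1,1)$ of $(z_1,z_2)$ define three layers $r=1,2,3$. Since $k\ge3$, in layer $r$ the second and third lines reduce to $l^r_w\le x_w\le u^r_w$. Put $\pi^r_w=x_w-(r-1)$ for $w\in U$, and $\pi^r_w=r-x_w$ for $w\in U'$. Layer $r$ then becomes
$$0\le\pi^r\le1,\qquad\pi^r_w=0\ \text{ if }r\notin S_w,\qquad\pi^r_w+\pi^r_{w'}\le1\ \text{ for every edge }ww'.$$
This is the stable set polytope of a bipartite graph, so the whole layer is contained in $Q$.

Let $\zeta$ have entries $z_1=2$ and $z_2=1$, entries 4 on $U$, and entries 5 on $U'$. Three points, one from each layer, sum to $\zeta$ exactly when $\sum_r\pi^r_w=1$ for all $w$. The choice $\pi^r_w=1/|S_w|$ for $r\in S_w$ shows that $\zeta\in3Q$. Three integral points of $Q$ with sum $\zeta$ must use each layer once. So they exist if and only if the graph has a proper coloring from its lists.

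Take $K_{3,3}$ with the lists $\{1,2\},\{1,3\},\{2,3\}$ on each side. Each side needs at least two colors, and no color can appear on both sides, so there is no coloring. This is the instance with eight variables.

For hardness, we use that extending a partial 3-coloring of a bipartite graph is NP-complete (Kratochvíl [10]). View a partial coloring as an assignment of lists. Repeatedly delete a node whose list has one color, and remove that color from the lists of its neighbors. Either some list becomes empty, and the answer is no, or we reach an equivalent instance in which all lists have at least two colors. The construction above then completes the reduction. □
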